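# Stability of the Huber–Strassen theorem for coherent capacities

Claude

*Autonomous unpublished manuscript*

The Huber–Strassen theorem and Bayes' theorem for capacities both require a 2-alternating capacity. We determine how far they can fail for the upper probability of an arbitrary convex, weakly compact set of probability measures on a compact metric space. Let $\kappa>0$ be the largest violation of the 2-alternating inequality and let $r$ be the total variation diameter of the set. Both theorems survive, as inequalities, once the extremal measures may exceed the capacity by $10\kappa\log(er/\kappa)$. This allowance depends on neither the sample space nor the sample size, and it is best possible up to a constant factor. For a symmetric capacity with continuous distribution function $F$, the least allowance is the largest gap between $F$ and its concave majorant, and it is at most $1/4$. These results answer a question of Kadane and Wasserman.

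*Key words and phrases.* Bayesian robustness, Choquet capacities, least favorable pairs, minimax tests, polarization, 2-alternating capacities.

## 1. Introduction

Let $\Omega$ be a compact metric space. All sets and functions below are Borel. By a *class* we mean a nonempty, convex, weakly compact set $M$ of probability measures on $\Omega$. Its upper probability $C(A)=\sup_{P\in M}P(A)$ is a *coherent capacity*. We reserve the term for capacities that arise in this way, which is no restriction when $\Omega$ is finite. The *$\varepsilon$-core* of $C$ is

$$M_\varepsilon(C)=\{P;\ P(A)\le C(A)+\varepsilon\text{ for all }A\},$$

and the case $\varepsilon=0$ is the *core* $M(C)$. Define

$$\kappa(C)=\sup_{A,B}\{C(A\cup B)+C(A\cap B)-C(A)-C(B)\},\qquad r(C)=\sup_A\{C(A)+C(A^c)-1\}.$$

The capacity is *2-alternating* when $\kappa(C)=0$. The number $r(C)$ is the diameter of $M$ in the total variation distance $d(P,Q)=\sup_A|P(A)-Q(A)|$. The expression defining $\kappa$ is at most $C(D)+C(D^c)-1$ with $D=B\setminus A$, so $0\le\kappa\le r\le1$.

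Two basic results of robust statistics rest on the condition $\kappa=0$. Huber and Strassen (1973) showed that testing between two cores then reduces to testing between one least favorable pair of their members, for all sample sizes and all prior weights at once. Wasserman and Kadane (1990) showed that upper posterior probabilities are then ratios of Choquet integrals. Both results break down when $\kappa>0$. Kadane and Wasserman (1996) characterized the symmetric, coherent capacities on $[0,1]$, many of which are not 2-alternating. They ended by asking for a measure of the departure from 2-alternation that would quantify the failure of these two theorems. We answer this question, both with and without symmetry.

The obvious approach is to replace $C$ by a nearby 2-alternating capacity. Such approximations are computed on finite spaces by Montes, Miranda and Vicig (2018), and the analogous approach to nearly additive set functions succeeds on every space [Kalton and Roberts (1983)]. However, a general set function on $p$ points can be at distance of order $\kappa\sqrt p$ from every 2-alternating one [Chierichetti, Dasgupta and Kumar (2020)]. Coherence does not rescue the approach: $\kappa$ can be arbitrarily small while this distance is nearly its largest possible value (Example 5.1). Ajayi, Lee and Schaefer (2019) bound the nonconvexity of the Choquet integral directly, but their bound grows with the number of points. Large-sample criteria are not a substitute either, since a pair that is optimal for every Chernoff functional need not be least favorable [Gül (2026)]. We know of no earlier bound in terms of $\kappa$ that is free of the size of $\Omega$.

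The paper is organized as follows. In Section 2 we find a condition on an enlarged class that is necessary and sufficient for it to supply the extremal measures in either theorem (Theorems 2.1 and 2.2). This identifies the least $\varepsilon$ for which the $\varepsilon$-core suffices. Section 3 contains the main result (Theorem 3.1): when $\kappa>0$, one may always take

$$\varepsilon=10\,\kappa\log\frac{er}{\kappa}, \tag{1}$$

and the constant 10 cannot be replaced by one smaller than $1/24$. Thus the Bayes risk of one pair from the $\varepsilon$-cores bounds the minimax risk between the cores for every sample size and every prior weight, and tests built from one statistic meet the bound. In Section 4 we compute the least $\varepsilon$ exactly for symmetric capacities with continuous distribution functions (Theorem 4.1). Section 5 gives three examples that delimit the main result, and Section 6 concludes.

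## 2. Classes that cover a capacity

For $0<s<1$, let $b_{n,s}(Q_0,Q_1)$ be the Bayes risk for testing $Q_0^n$ against $Q_1^n$ with prior weights $1-s$ and $s$. Given classes $M_0$ and $M_1$ with upper probabilities $C_0$ and $C_1$, the maximum risk of a test $\phi:\Omega^n\to[0,1]$ is

$$R_{n,s}(\phi)=(1-s)\sup E_0\phi+s\sup E_1(1-\phi).$$

Here $E_i$ ranges over all joint laws under which the conditional law of each observation, given the earlier ones, lies in $M_i$. The minimax risk is $R_{n,s}(M_0,M_1)=\inf_\phi R_{n,s}(\phi)$. For a statistic $\pi:\Omega\to[0,\infty]$, let $\phi^\pi_{n,s}$ be the test that rejects when $\prod_j\pi(X_j)>(1-s)/s$, with $0\cdot\infty=0$.

Theorem 4.1 of Huber and Strassen (1973) states that, if $C_0$ and $C_1$ are 2-alternating, there are $Q_i\in M(C_i)$ and a version $\pi$ of the likelihood ratio $dQ_1/dQ_0$ such that

$$Q_0(\pi>t)\ge C_0(\pi>t),\qquad Q_1(\pi\le t)\ge C_1(\pi\le t)\qquad\text{for all real }t. \tag{2}$$

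The Choquet integral of a bounded function is

$$\int f\,dC=\int_0^\infty C(f>t)\,dt+\int_{-\infty}^0[C(f>t)-1]\,dt.$$

It is monotone and positively homogeneous, and it commutes with the addition of constants. For a bounded likelihood $L\ge0$ and a set $A$, put $U=\int LI_A\,dC$ and $V=-\int(-LI_{A^c})\,dC$. When $U+V>0$, define

$$C^*(A\mid L)=\frac{U}{U+V}.$$

Let $P(A\mid L)=\int_AL\,dP/\int L\,dP$, with $0/0=0$. Then $P(A\mid L)\le C^*(A\mid L)$ for every $P\in M(C)$. Bayes' theorem for capacities says that this bound is sharp when $C$ is 2-alternating.

We say that a class $N$ *covers* $C$ if, for every finite chain $A_1\subset\cdots\subset A_m$ and every $\gamma>0$, some $Q\in N$ satisfies $Q(A_j)\ge C(A_j)-\gamma$ for all $j$. It is classical that the core covers $C$ exactly when $C$ is 2-alternating [see Choquet (1954), Shapley (1971) and Ichiishi (1981)]. The point of the definition is that $N$ may be larger than the core.

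**THEOREM 2.1.** *Let $M$ and $N$ be classes and let $C$ be the upper probability of $M$. The following are equivalent:*

(i) *$N$ covers $C$.*

(ii) *$\int f\,dC\le\sup_{Q\in N}\int f\,dQ$ for every bounded $f$.*

(iii) *$C^*(A\mid L)\le\sup_{Q\in N}Q(A\mid L)$ whenever the left side is defined.*

(iv) *For every probability $P_1$ there is a $Q\in N$ such that $R_{1,s}(M,\{P_1\})\le b_{1,s}(Q,P_1)$ for all $s$.*

**THEOREM 2.2.** *Suppose that the class $N_i$ covers $C_i$, $i=0,1$. There is a pair $(Q_0,Q_1)\in N_0\times N_1$ such that*

$$R_{n,s}(M_0,M_1)\le b_{n,s}(Q_0,Q_1)\qquad\text{for all }n\text{ and }s. \tag{3}$$

*Moreover, for each $\gamma>0$ there are a statistic $\pi$ with finitely many values and probabilities $Q_i'$ with $d(Q_i,Q_i')\le\gamma$ such that*

$$R_{n,s}(\phi^\pi_{n,s})\le b_{n,s}(Q_0',Q_1')\qquad\text{for all }n\text{ and }s. \tag{4}$$

*If $\Omega$ is finite, we may take $Q_i'=Q_i$ and let $\pi$ be a version of $dQ_1/dQ_0$ that satisfies* (2).

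The proofs use two lemmas. The first is the stochastic ordering argument of Huber (1965), which does not need $Q_i$ to lie in $M_i$.

**LEMMA 2.1.** *If $\pi$ is a version of $dQ_1/dQ_0$ and* (2) *holds, then $R_{n,s}(\phi^\pi_{n,s})\le b_{n,s}(Q_0,Q_1)$ for all $n$ and $s$.*

PROOF. The test is nondecreasing in each $\pi(X_j)$. Under the null hypothesis, the conditional law of $\pi(X_j)$ given the past is stochastically smaller than the law of $\pi$ under $Q_0$. Hence replacing $X_n,X_{n-1},\dots,X_1$ in turn by independent draws from $Q_0$ cannot lower the probability of rejection. The alternative is handled in the same way. Finally, $\phi^\pi_{n,s}$ is a Bayes test between $Q_0^n$ and $Q_1^n$. $\square$

**LEMMA 2.2.** *If $\Omega$ is finite and $N_i$ covers $C_i$, then* (2) *holds for some $(Q_0,Q_1)\in N_0\times N_1$ and some version $\pi$ of $dQ_1/dQ_0$.*

PROOF. We use the following observation twice. Suppose that finite, nonnegative functions $\ell_k$ converge pointwise to $\ell:\Omega\to[0,\infty]$. Strict inequalities between values of $\ell$ hold also for $\ell_k$ when $k$ is large. For such $k$, every set $\{\ell>t\}$ is therefore of the form $\{\ell_k>t'\}$.

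Fix $\gamma>0$. For $q=(q_0,q_1)\in N_0\times N_1$, let

$$\ell_q(\omega)=\frac{q_1(\omega)+\gamma}{q_0(\omega)+\gamma},$$

and let $\Phi(q)$ be the set of pairs in $N_0\times N_1$ that satisfy (2) with $\ell_q$ in place of $\pi$. This set is closed and convex. It is nonempty by covering and compactness, since the sets $\{\ell_q>t\}$ form a chain and so do their complements. If $q^k\to q$, the observation gives $\Phi(q^k)\subset\Phi(q)$ for large $k$, so $\Phi$ has a closed graph. By the theorem of Kakutani (1941), some $q$ belongs to $\Phi(q)$.

Now let $\gamma\to0$ along a sequence for which these fixed points converge to a pair $(Q_0,Q_1)$ and the functions $\ell_q$ converge to some $\pi$. Then $\pi(\omega)=Q_1(\omega)/Q_0(\omega)$ whenever $Q_0(\omega)+Q_1(\omega)>0$. By the observation, (2) passes to the limit. $\square$

PROOF OF THEOREM 2.2. The finite case is contained in the lemmas. In general, take finite partitions of $\Omega$ with mesh tending to 0. On the cells of the $k$th partition, the closure of the image of $N_i$ covers the restriction of $C_i$. Lemma 2.2 gives a pair $(q_0^k,q_1^k)$ and a statistic $\pi_k$ that is constant on cells. Regard $q_i^k$ as a measure on $\Omega$ by choosing one point in each cell. By Lemma 2.1,

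$$R_{n,s}(\phi^{\pi_k}_{n,s})\le b_{n,s}(q_0^k,q_1^k)\qquad\text{for all }n\text{ and }s. \tag{5}$$

Choose $Q_i^k\in N_i$ whose cell probabilities are within $1/k$ of $q_i^k$ in total variation. Along a subsequence, $Q_i^k$ converges weakly to some $Q_i\in N_i$. Since the mesh tends to 0, $q_i^k$ has the same limit.

The risk $b_{1,s}$ is an infimum over continuous tests, so it is weakly upper semicontinuous. It is also 1-Lipschitz in $s$. Given $\gamma>0$, we can thus fix $k$ such that $b_{1,s}(q_0^k,q_1^k)\le b_{1,s}(Q_0,Q_1)+\gamma$ for all $s$.

Let $v_i(A)=\min\{Q_i(A)+\gamma,1\}$ for $A\neq\emptyset$, and let $v_i(\emptyset)=0$. These capacities are 2-alternating, and their cores are the total variation balls of radius $\gamma$ about the $Q_i$. Let $(Q_0',Q_1')$ be their Huber–Strassen pair. By (2), for each $s$ there is a set $A$ with $b_{1,s}(Q_0',Q_1')\ge(1-s)v_0(A)+sv_1(A^c)$. Hence

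$$b_{1,s}(Q_0',Q_1')\ge\min\{s,\ 1-s,\ b_{1,s}(Q_0,Q_1)+\gamma\}\ge b_{1,s}(q_0^k,q_1^k).$$

By Blackwell's (1953) theorem on dichotomies, this inequality for all $s$ implies that one Markov kernel carries $q_i^k$ to $Q_i'$ for both $i$. Applying the kernel to each observation gives $b_{n,s}(q_0^k,q_1^k)\le b_{n,s}(Q_0',Q_1')$. With (5), this proves (4). Since $b_{n,s}(Q_0',Q_1')\le b_{n,s}(Q_0,Q_1)+n\gamma$ and $\gamma$ is arbitrary, (3) follows. $\square$

PROOF OF THEOREM 2.1. (i) is equivalent to (ii). Given a chain and a probability vector $\beta$, let $f_\beta=\sum\beta_jI_{A_j}$. Then $\int f_\beta\,dC=\sum\beta_jC(A_j)$, and the minimax theorem gives

$$\inf_{Q\in N}\max_j\{C(A_j)-Q(A_j)\}=\max_\beta\Big\{\int f_\beta\,dC-\sup_{Q\in N}\int f_\beta\,dQ\Big\}. \tag{6}$$

Every simple function is a constant plus a positive multiple of some $f_\beta$, and both sides of (ii) are continuous in the supremum norm. The equivalence follows.

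(ii) implies (iii). Let $0<c<C^*(A\mid L)$ and $f=L(I_A-c)$. Then $\int f\,dC=(1-c)U-cV>0$. So $\int f\,dQ>0$ for some $Q\in N$, which gives $Q(A\mid L)>c$.

(iii) implies (ii). If (ii) fails, it fails for a simple $f$. Choose $c$, not a value of $f$, with $\sup_N\int f\,dQ<c<\int f\,dC$. Let $L=|f-c|$ and $A=\{f>c\}$. Then $U-V=\int f\,dC-c>0$, so $C^*(A\mid L)>1/2$. But $Q(A\mid L)<1/2$ for every $Q\in N$.

(i) implies (iv). Apply Theorem 2.2 with $M_1=N_1=\{P_1\}$.

(iv) implies (i). We adapt the idea of the converse in Huber and Strassen (1973). Take a chain $\emptyset=A_0\subset A_1\subset\cdots\subset A_m=\Omega$ and $0<\gamma<1$. Choose $P^j\in M$ with $P^j(A_j)\ge C(A_j)-\gamma$, and let $\nu=\sum_{j=1}^mP^j$. Let $P_1$ have $\nu$-density $\gamma^l/z$ on $A_l\setminus A_{l-1}$, where $z$ is the normalizing constant. Let $Q$ be given by (iv).

Fix $j$ and choose $s$ with $s/(1-s)=z\gamma^{-j}$. As measures, $sP_1\ge(1-s)P^j$ on $A_j$ and $sP_1\le(1-s)\gamma\nu$ on $A_j^c$. Therefore

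$$(1-s)P^j(A_j)\le b_{1,s}(P^j,P_1)\le R_{1,s}(M,\{P_1\})\le b_{1,s}(Q,P_1)\le(1-s)[Q(A_j)+m\gamma].$$

The last step uses the test that rejects on $A_j$. Thus $Q(A_j)\ge C(A_j)-(m+1)\gamma$ for all $j$. $\square$

We can now say exactly how much enlargement is needed. A *random set* $Z$ will always take finitely many values, and we write $f_Z(\omega)=\Pr(\omega\in Z)$. Define

$$\eta(C)=\sup_Z\Big\{\int f_Z\,dC-E\,C(Z)\Big\},\qquad\delta(M)=\sup_{0\le f\le1}\Big\{\int f\,dC-\sup_{P\in M}\int f\,dP\Big\}.$$

Let $M^\varepsilon=\{Q;\ d(P,Q)\le\varepsilon\text{ for some }P\in M\}$.

**PROPOSITION 2.1.** *Let $M$ be a class with upper probability $C$, and let $\varepsilon\ge0$.*

(i) *$M_\varepsilon(C)$ is a class, and it covers $C$ if and only if $\varepsilon\ge\eta(C)$.*

(ii) *$M^\varepsilon$ is a class, and it covers $C$ if and only if $\varepsilon\ge\delta(M)$.*

(iii) *$\kappa(C)/2\le\eta(C)\le\delta(M)\le1/e$.*

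PROOF. (i) Write $K^\gamma$ for the closed $\gamma$-neighborhood of a closed set $K$. Weak compactness of $M$ gives $C(K^\gamma)\downarrow C(K)$ as $\gamma\downarrow0$. Suppose that $q_k\to Q$ weakly and that

$$\limsup_kq_k(K^\gamma)\le C(K^{2\gamma})+\varepsilon\qquad\text{for all closed }K\text{ and all }\gamma>0. \tag{7}$$

Then $Q(K)\le C(K)+\varepsilon$ for closed $K$, and inner regularity gives $Q\in M_\varepsilon(C)$. In particular, the convex set $M_\varepsilon(C)$ is weakly closed, so it is a class.

If it covers $C$, Theorem 2.1(ii) gives $\int f_Z\,dC\le\sup_QE\,Q(Z)\le E\,C(Z)+\varepsilon$. Hence $\varepsilon\ge\eta(C)$.

Conversely, let $\varepsilon\ge\eta(C)$. By inner regularity, it is enough to treat a chain of closed sets $K_1\subset\cdots\subset K_m$. Take a finite partition whose algebra $\mathcal A$ contains these sets. We claim that some probability $q$ on $\mathcal A$ satisfies $q(B)\le C(B)+\varepsilon$ for all $B\in\mathcal A$ and $q(K_j)\ge C(K_j)$ for all $j$.

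If not, separation gives $\lambda_B\ge0$, $\beta_j\ge0$ and $a>0$ such that

$$\sum_B\lambda_B[q(B)-C(B)-\varepsilon]+\sum_j\beta_j[C(K_j)-q(K_j)]\ge a$$

for every $q$. Taking point masses for $q$ turns this into a pointwise lower bound for $g=\sum\lambda_BI_B$. Its Choquet integral yields

$$\int g\,dC\ge a+\sum_B\lambda_B[C(B)+\varepsilon].$$

By homogeneity, this contradicts $\eta(C)\le\varepsilon$, and the claim follows.

Realize $q$ with one atom in each cell, and let the mesh tend to 0. The resulting measures satisfy (7), because the cells that meet $K^\gamma$ eventually lie in $K^{2\gamma}$. A weak limit point $Q$ therefore belongs to $M_\varepsilon(C)$. Also $Q(K_j)\ge C(K_j)$, since $K_j$ is closed.

(ii) The set $M^\varepsilon$ is a class because $d$ is convex and weakly lower semicontinuous. If it covers $C$, Theorem 2.1(ii) gives $\delta(M)\le\varepsilon$. Conversely, suppose that $\delta(M)\le\varepsilon$, and take a chain of nonempty sets and $\gamma>0$. By (6), some $P\in M$ has $P(A_j)\ge C(A_j)-\varepsilon-\gamma$ for all $j$. Move mass $\min\{\varepsilon,P(A_1^c)\}$ to a point of $A_1$, taking it first from $A_m^c$, then from $A_m\setminus A_{m-1}$, and so on. The new measure lies in $M^\varepsilon$ and gives $A_j$ probability $\min\{P(A_j)+\varepsilon,1\}$.

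(iii) For the first inequality, let $Z$ equal $A$ or $B$ with probability $1/2$ each. The second holds because $\int f_Z\,dP=E\,P(Z)\le E\,C(Z)$ for $P\in M$. For the third, let $0\le f\le1$ and $c=\sup_M\int f\,dP$. Markov's inequality gives $C(f>t)\le\min\{1,c/t\}$, so $\int f\,dC-c\le c\log(1/c)\le1/e$. $\square$

## 3. The stability theorem

The quantity $\eta(C)$ measures the failure of both theorems exactly, but it involves arbitrarily many sets at a time. We now show that it is controlled by $\kappa(C)$, which involves only two. Let $\varepsilon(C)$ be the number in (1) with $\kappa=\kappa(C)$ and $r=r(C)$, and let $\varepsilon(C)=0$ if $\kappa(C)=0$.

**THEOREM 3.1 (Stability).**

(i) *Let $C_0$ and $C_1$ be coherent, and let $\varepsilon_i$ be positive numbers with $\varepsilon_i\ge\varepsilon(C_i)$. There are $Q_i\in M_{\varepsilon_i}(C_i)$ and a statistic $\pi$ with finitely many values such that, for testing $M(C_0)$ against $M(C_1)$,*

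$$R_{n,s}(\phi^\pi_{n,s})\le b_{n,s}(Q_0,Q_1)\qquad\text{for all }n\text{ and }s.$$

*If $\Omega$ is finite, $\pi$ can be taken to be a version of $dQ_1/dQ_0$ that satisfies* (2).

(ii) *Let $C$ be coherent and let $\varepsilon\ge\varepsilon(C)$. Whenever the middle term is defined,*

$$\sup_{P\in M(C)}P(A\mid L)\le C^*(A\mid L)\le\sup_{Q\in M_\varepsilon(C)}Q(A\mid L).$$

(iii) *For any $0<\kappa\le r\le1$ there is a coherent capacity $C$ on a finite set, with $\kappa(C)\le\kappa$ and $r(C)\le r$, that has the following property. If $\varepsilon<\frac1{24}\kappa\log(er/\kappa)$, then the second inequality in* (ii) *fails for some $A$ and $L$, and there is a $P_1$ for which no $Q\in M_\varepsilon(C)$ satisfies $R_{1,s}(M(C),\{P_1\})\le b_{1,s}(Q,P_1)$ for all $s$.*

In part (i), $b_{n,s}(Q_0,Q_1)$ is at most the minimax risk between the $\varepsilon_i$-cores. So one simple problem lies between the original robust problem and the enlarged one, however many observations are taken.

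The usual proof that $\kappa=0$ implies $\eta=0$ replaces pairs of sets by their union and intersection until a chain is reached. Here each replacement may cost $\kappa$, and the number of rounds needed is unbounded. We instead combine independent copies of a random set, stop after about $\log(r/\kappa)$ rounds, and use coherence to pay for what is left undone.

Fix a class $M$ with upper probability $C$, and write $\kappa=\kappa(C)$ and $r=r(C)$. Choose $P_0\in M$ and let $h=C-P_0$. Then $0\le h\le r$, $h(\emptyset)=h(\Omega)=0$ and

$$h(A\cup B)+h(A\cap B)\le h(A)+h(B)+\kappa. \tag{8}$$

The function $h$ need not be monotone.

**LEMMA 3.1.** *Let $S\subset T$ and $\alpha,\beta\ge0$. Let $Z$ be a random set with $f_Z\le\alpha$ on $T^c$ and $f_Z\ge1-\beta$ on $S$. Then*

$$E\,h(Z)\ge\inf\{h(D);\ S\subset D\subset T\}-2\kappa-r(\alpha+\beta).$$

PROOF. For $P\in M$, the signed measure $\sigma=P-P_0$ satisfies $\sigma\le h$, and its positive and negative parts each have mass at most $r$. Hence

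$$E\,h(Z\cup T)\ge\sigma(T)+\int_{T^c}f_Z\,d\sigma\ge\sigma(T)-r\alpha.$$

Taking the supremum over $P$ gives $E\,h(Z\cup T)\ge h(T)-r\alpha$. In the same way, $E\,h(Z\cap S)\ge h(S)-r\beta$.

Let $Y=Z\cap T$, so that $Y\cap S=Z\cap S$. Apply (8) first to $Z$ and $T$, and then to $Y$ and $S$. We get

$$E\,h(Y)\le E\,h(Z)+\kappa+r\alpha,\qquad E\,h(Y\cup S)\le E\,h(Y)+\kappa+r\beta.$$

The lemma follows because $S\subset Y\cup S\subset T$. $\square$

Bounded submodular set functions have bounded variation along chains [Lovász (2023), Section 3.3]. The next lemma is an approximate form of this fact.

**LEMMA 3.2.** *If $T_j\subset D_j\subset T_{j-1}$ for $j=1,\dots,J$, then*

$$\Big|\sum_{j=1}^J[h(D_j)-h(T_j)]\Big|\le r+J\kappa.$$

PROOF. The sets $H_j=D_j\setminus T_j$ are disjoint. For $0\le j\le J$, let $V_j=\bigcup_{i>j}H_i$ and $W_j=\Omega\setminus\bigcup_{i\le j}H_i$. The sets $V_{j-1}$ and $T_j$ have union $D_j$ and intersection $V_j$. The sets $D_j$ and $W_j$ have union $W_{j-1}$ and intersection $T_j$. By (8),

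$$h(W_{j-1})-h(W_j)-\kappa\le h(D_j)-h(T_j)\le h(V_{j-1})-h(V_j)+\kappa.$$

Sum over $j$ and use $0\le h\le r$. $\square$

For each word $w$ in the letters $\cap$ and $\cup$, define an increasing map $g_w$ of $[0,1]$ onto itself. The empty word gives the identity, and

$$g_{w\cap}=g_w^2,\qquad g_{w\cup}=2g_w-g_w^2.$$

This is Arıkan's (2009) polarization recursion for the erasure channel. The following estimate is known in that setting [Arıkan and Telatar (2009)]; we include the short proof. Let $\rho=\sqrt3/2$.

**LEMMA 3.3.** *Let $W$ be uniformly distributed over the words of length $k$. For every $t\in[0,1]$,*

$$E\,g_W(t)=t,\qquad E\min\{g_W(t),1-g_W(t)\}\le\rho^k/2.$$

PROOF. The first statement holds because $z^2$ and $2z-z^2$ average to $z$. Let $u(z)=\sqrt{z(1-z)}$. By the Cauchy–Schwarz inequality,

$$\frac{u(z^2)+u(2z-z^2)}2=u(z)\,\frac{\sqrt z\sqrt{1+z}+\sqrt{1-z}\sqrt{2-z}}2\le\rho\,u(z).$$

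Iterate, and use $\min\{z,1-z\}\le u(z)\le1/2$. $\square$

**PROPOSITION 3.1.** *If $\kappa>0$, then $\eta(C)\le\kappa[9.5+7\log(r/\kappa)]$. If $\kappa=0$, then $\eta(C)=0$.*

PROOF. Let $Z$ be a random set and write $f=f_Z$. Since $\int f\,dP_0=E\,P_0(Z)$,

$$\int f\,dC-E\,C(Z)=\int_0^1h(f>t)\,dt-E\,h(Z). \tag{9}$$

Define random sets $Z_w$, starting from $Z$, by $Z_{w\cap}=Z_w\cap Z_w'$ and $Z_{w\cup}=Z_w\cup Z_w'$, where $Z_w'$ is an independent copy of $Z_w$. Then $\Pr(\omega\in Z_w)=g_w(f(\omega))$. By (8), $E\,h(Z_{w\cap})+E\,h(Z_{w\cup})\le2E\,h(Z_w)+\kappa$. Hence, for an independent, uniformly distributed word $W$ of length $k$,

$$E\,h(Z_W)\le E\,h(Z)+k\kappa/2. \tag{10}$$

Fix $J\ge1$ and write $\lambda=\rho^k/2$. Let $T_0=\Omega$. For $1\le j\le J$, let $T_j=\{f>j/J\}$ and

$$m_j=\inf\{h(D);\ T_j\subset D\subset T_{j-1}\}.$$

Let $j(w)$ be the least $j$ with $g_w(j/J)>1/2$. With $j=j(w)$, apply Lemma 3.1 to $Z_w$, taking $S=T_j$, $T=T_{j-1}$, $\alpha=g_w((j-1)/J)$ and $\beta=1-g_w(j/J)$. This gives

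$$E\,h(Z_w)\ge m_{j(w)}-2\kappa-r\sum_{i=1}^{J-1}\min\{g_w(i/J),1-g_w(i/J)\}.$$

By Lemma 3.3, the last sum has average at most $J\lambda$ over $w$. The same lemma gives

$$|\Pr(j(W)\le i)-i/J|=\big|E\,[I_{\{g_W(i/J)>1/2\}}-g_W(i/J)]\big|\le\lambda,$$

so $\Pr(j(W)=i)\ge1/J-2\lambda$. Since $0\le m_j\le r$, we conclude that

$$E\,h(Z_W)\ge\frac1J\sum_jm_j-2\kappa-3rJ\lambda. \tag{11}$$

For $(j-1)/J\le t<j/J$, the set $\{f>t\}$ lies between $T_j$ and $T_{j-1}$. Apply Lemma 3.2 once to sets that nearly maximize $h$ in these ranges and once to sets that nearly minimize it. The result is

$$\int_0^1h(f>t)\,dt\le\frac1J\sum_jm_j+\frac{2r}J+2\kappa. \tag{12}$$

Combining (9)–(12),

$$\eta(C)\le\Big(\frac k2+4\Big)\kappa+\frac{2r}J+\frac32rJ\rho^k.$$

If $\kappa=0$, let $k\to\infty$ and then $J\to\infty$. Otherwise put $x=r/\kappa\ge1$, $J=\lceil x\rceil$ and $k=\lceil2\log x/\log(1/\rho)\rceil$. Then $x\le J\le2x$ and $\rho^k\le x^{-2}$, so the last two terms total at most $5\kappa$. Since $\log(1/\rho)>1/7$, we also have $k/2\le1/2+7\log x$. $\square$

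The logarithm is not an artifact of this proof.

**PROPOSITION 3.2.** *For any $0<\kappa\le r\le1$ there is a coherent capacity $C'$ on a finite set with $\kappa(C')\le\kappa$, $r(C')\le r$ and $\eta(C')\ge\frac1{24}\kappa\log(er/\kappa)$.*

PROOF. Let $x=r/\kappa$. Let $k\ge4$ be the least integer for which $m=3\cdot2^k\ge4x$, and let $\Omega=\{1,\dots,m\}^2$. The *height* of a set $A$ in column $u$ is $a(u)=\max\{j;\ (j,u)\in A\}$, or 0 if $A$ misses the column. Let $\mathcal K$ be the set of functions $\psi:\{0,\dots,m\}\to[0,\infty)$ such that

$$\psi(0)=\psi(m)=0,\qquad|\psi(j)-\psi(j-1)|\le1,\qquad\sum_{j=1}^m2^{\psi(j)}\le2m.$$

For $\psi\in\mathcal K$, the function $G_\psi(j)=[j+\psi(j)]/m$ is nondecreasing and runs from 0 to 1. Define

$$C(A)=\max_{\psi\in\mathcal K}\frac1m\sum_{u=1}^mG_\psi(a(u)).$$

First we check that $C$ is coherent. Given $A$, take a maximizing $\psi$. Let $P$ put mass $G_\psi(a(u))/m$ at $(a(u),u)$ and mass $[1-G_\psi(a(u))]/m$ at $(m,u)$, for every $u$. A set of height $j$ in column $u$ receives mass at most $G_\psi(j)/m$ from that column. Thus $P\le C$, and $P(A)=C(A)$.

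Next we show that $\kappa(C)\le4/m$. Let $A$ and $B$ have heights $a$ and $b$. Let $\psi_1$ and $\psi_2$ be maximizers for $A\cup B$ and $A\cap B$, and put $\psi=(\max\{\psi_1,\psi_2\}-2)^+$. Since $2^\psi\le1+(2^{\psi_1}+2^{\psi_2})/4$, we have $\psi\in\mathcal K$. The union has height $\max\{a,b\}$ and the intersection has height at most $\min\{a,b\}$. In each column,

$$G_{\psi_1}(\max\{a,b\})+G_{\psi_2}(\min\{a,b\})\le G_\psi(a)+G_\psi(b)+4/m.$$

Averaging over the columns proves the bound.

To estimate $\eta(C)$, let $v$ be uniform on $\{1,\dots,m\}$. Let $Z=\{(j,u);\ j\le a_v(u)\}$, where $a_v(u)\in\{1,\dots,m\}$ is congruent to $u+v$ modulo $m$. Each height occurs in exactly one column. Jensen's inequality gives $\sum_j\psi(j)\le m$ on $\mathcal K$, so

$$C(Z)\le m^{-2}\Big(\sum_{l=1}^ml+m\Big).$$

The function $f_Z$ is the average of the indicators of the nested strips $\{(j,u);\ j\le l\}$, $1\le l\le m$. Hence

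$$\int f_Z\,dC=m^{-2}\sum_{l=1}^m\Big(l+\max_{\psi\in\mathcal K}\psi(l)\Big).$$

For $k\le l\le m-k$, the function $\psi(j)=(k-|j-l|)^+$ belongs to $\mathcal K$, because $\sum_j2^{\psi(j)}\le m+3\cdot2^k$. Since $2k/m\le1/6$,

$$\eta(C)\ge\frac{k(m-2k)-m}{m^2}\ge\frac k{2m}.$$

Finally, let $C'=(1-r)P_0+rC$ for any probability $P_0$. This multiplies each of $\kappa(C)$, $r(C)$ and $\eta(C)$ by $r$. So $r(C')\le r$, $\kappa(C')\le4r/m\le\kappa$ and $\eta(C')\ge\kappa xk/(2m)$. If $k=4$, the last bound equals $\kappa x/24$, and $x\ge\log(ex)$. If $k>4$, then $x>12$ and $m<8x$. The bound then exceeds $\kappa k/16$, and $k\ge\log_2(4x/3)\ge\log(ex)$. $\square$

PROOF OF THEOREM 3.1. By Proposition 3.1, $\eta_i=\eta(C_i)$ is strictly less than $\varepsilon_i$. By Proposition 2.1, the class $M_{\eta_i}(C_i)$ covers $C_i$. Apply Theorem 2.2 with $\gamma=\min_i(\varepsilon_i-\eta_i)$. The pair in (4) lies in the $\varepsilon_i$-cores, which proves (i). In (ii), the class $M_\varepsilon(C)$ covers $C$, so Theorem 2.1(iii) applies. For (iii), take the capacity in Proposition 3.2. Its $\varepsilon$-core does not cover it, so statements (iii) and (iv) of Theorem 2.1 both fail. $\square$

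## 4. The symmetric case

Let $\Omega=[0,1]$ and let $\mu$ be Lebesgue measure. A function $F:[0,1]\to[0,1]$ is *doubly star-shaped* if the segments joining any point of its graph to $(0,0)$ and to $(1,1)$ lie on or below the graph. Suppose that $F$ is continuous and doubly star-shaped, and let $C(A)=F(\mu(A))$ for $A\ne\emptyset$.

By Theorem 3.1 of Kadane and Wasserman (1996), $C$ is the upper probability of its core. Since $F$ is continuous, membership in the core can be checked on open sets, so the core is weakly compact. Let $\hat F$ be the least concave majorant of $F$ and define

$$\Delta(F)=\max_t\{\hat F(t)-F(t)\}.$$

Equivalently, $\Delta(F)$ is the greatest height of a chord of $F$ above the graph.

**THEOREM 4.1.** *For continuous, doubly star-shaped $F$,*

$$\eta(C)=\delta(M(C))=\Delta(F)\qquad\text{and}\qquad\Delta(F)\le\kappa(C)\le2\Delta(F).$$

*Furthermore, $\Delta(F)\le1/4$, and no smaller constant is valid for all such $F$.*

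PROOF. Write $\Delta=\Delta(F)$. We first show that $\delta(M(C))\le\Delta$. Take a chain of nonempty sets $A_1\subset\cdots\subset A_m=\Omega$. Let $A_0=\emptyset$ and $t_j=\mu(A_j)$. Let $G$ be the least concave function lying above $(0,0)$, $(1,1)$ and the points $(t_j,F(t_j)-\Delta)$, $1\le j\le m$.

The graph of $G$ consists of segments between these points. A segment between two of the lowered points lies below $\hat F-\Delta\le F$. A segment ending at $(0,0)$ or $(1,1)$ lies below $F$ because $F$ is doubly star-shaped. Thus $G\le F$. Also, $G$ is nondecreasing, since it is concave and $G\le1=G(1)$.

Let $P$ have an atom of mass $G(0)$ at a point of $A_1$. On $A_j\setminus A_{j-1}$, give it density equal to the slope of $G$ on $(t_{j-1},t_j)$. The decreasing rearrangement of this density is $G'$. Hence $P(B)\le G(\mu(B))\le C(B)$ for nonempty $B$, while $P(A_j)=G(t_j)\ge C(A_j)-\Delta$. Applying this to the level sets of a simple function gives $\delta(M(C))\le\Delta$.

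Next we show that $\eta(C)\ge\Delta$. Let $0\le a<b\le1$ and let $\theta=p/q\in(0,1)$ be rational. Divide $(a,b]$ into $q$ equal intervals, and let $Z$ be the union of $[0,a]$ with $p$ of them chosen at random. Then

$$\int f_Z\,dC-E\,C(Z)=(1-\theta)F(a)+\theta F(b)-F((1-\theta)a+\theta b).$$

By continuity, the supremum of the right side is $\Delta$. Proposition 2.1(iii) now gives both equalities, as well as $\kappa(C)\le2\Delta$.

For the remaining inequalities, assume that $\Delta>0$. Take a chord over an interval $[a,b]$ whose height $u$ above $F$ equals $\Delta$ at $t=(1-\theta)a+\theta b$. Let $y=\min\{t-a,b-t\}$. One of $u(t-y)$ and $u(t+y)$ is 0, and the other is at most $\Delta$. The sets $[0,t]$ and $[0,t-y]\cup(t,t+y]$ therefore give

$$\kappa(C)\ge F(t-y)+F(t+y)-2F(t)=2\Delta-u(t-y)-u(t+y)\ge\Delta.$$

The star-shaped conditions give $F(t)\ge F(a)$ and $F(t)\ge(t/b)F(b)\ge\theta F(b)$. Hence

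$$\Delta\le\theta[F(b)-F(t)]\le\theta(1-\theta)\le1/4.$$

Finally, for $0<c<1$, the function $F(t)=\max\{(1+t)/2,\ \min(t/c,1)\}$ is doubly star-shaped. At $t=c/(2-c)$, its chord over $[0,c]$ lies $(1-c)/(4-2c)$ above the graph. This tends to $1/4$ as $c\to0$. $\square$

Thus, for symmetric capacities, no logarithm appears and the two kinds of enlargement in Proposition 2.1 require the same radius. In particular, two such cores contain a pair $(P_0,P_1)$ with

$$b_{1,s}(P_0,P_1)\ge R_{1,s}(M(C_0),M(C_1))-(1-s)\Delta(F_0)-s\Delta(F_1)\qquad\text{for all }s.$$

To see this, apply Theorem 2.2 to the total variation enlargements, and then move each $Q_i$ back into its core.

## 5. Three examples

Our first example shows that Theorem 3.1 cannot be obtained by approximating $C$ with a 2-alternating capacity.

**EXAMPLE 5.1 (Far from every 2-alternating capacity).** Chierichetti, Dasgupta and Kumar (2020) showed that the logarithm of the largest intersection of a set with the blocks of a partition is far from submodular. We give a coherent version of their function and show that $\delta$ is small for it.

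Let $m\ge3$ and $t=2^m$. Let $\Omega$ consist of $mt$ disjoint blocks of $t$ points each. For $1\le j\le m$, let $N_j$ be the convex hull of the uniform distributions on the $2^j$-point subsets of single blocks. Let $M=m^{-1}(N_1+\cdots+N_m)$. If $\tau(A)$ is the largest number of points of $A$ in one block, then

$$C(A)=\frac1m\sum_{j=1}^m\min\{1,2^{-j}\tau(A)\}\le\frac{l(A)+2}m,$$

where $l(A)$ counts the $j\in\{1,\dots,m\}$ with $2^j\le\tau(A)$. Given a chain ending in $\Omega$, choose $P_j\in N_j$ carried by the smallest member with $\tau\ge2^j$. The average of the $P_j$ gives every member $A$ probability at least $l(A)/m$. Hence $\delta(M)\le2/m$ and $\kappa(C)\le4/m$.

Now let $D$ be 2-alternating with $|D-C|\le a$, and put $y=1/m+2a$. Build a set by choosing one point from each block in turn. Its capacity under $C$ never exceeds $1/m$. At each step, adding the whole next block would raise $D$ by at least $1-y$. Since $D$ is 2-alternating, some single point of that block raises $D$ by at least $(1-y)/t$, and we choose that point. After $mt$ steps we obtain $m(1-y)\le y$, and therefore

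$$a\ge\frac12-\frac1m.$$

The value $1/2$ is the largest possible. Indeed, for any coherent $C$ and any $P\in M(C)$, the 2-alternating capacity that equals $[1+P(A)]/2$ on nonempty sets is within $1/2$ of $C$.

**EXAMPLE 5.2 (The $\varepsilon$-core is needed).** Small $\kappa$ does not ensure that the extremal measures can be found in the core, or even near it. Let $\varepsilon=1/(m+1)$. Let $\Omega$ be the disjoint union of $m$ blocks $\{a_i,b_i,c_i\}$ and the cube $Y=\{0,1\}^m$. Let $M$ consist of the probabilities that give mass $\varepsilon$ to $Y$ and to each block and that satisfy

$$P(\{a_i\}\cup\{y_i=1\})\le\varepsilon,\qquad P(\{a_i,b_i\}\cup\{y_i=0\})\le\varepsilon\qquad\text{for all }i.$$

All these conditions can be written as upper bounds on probabilities of sets, so $M$ is the core of its upper probability $C$. Adding the two inequalities gives $2P(a_i)+P(b_i)\le\varepsilon$.

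Conversely, each block may separately be given any of the mass vectors $\varepsilon(1/2,0,1/2)$, $\varepsilon(0,1,0)$ and $\varepsilon(0,0,1)$. To achieve this, let the coordinates be independent given $Y$, with $y_i=1$ having probability $1/2$, $1$ and $1$, respectively. It follows that $D\le C\le D+\varepsilon$, where

$$D(A)=\varepsilon\sum_i\max\{I_A(a_i)/2,\ I_A(b_i),\ I_A(c_i)\}.$$

Since $D$ satisfies the 2-alternating inequality, $\kappa(C)\le2\varepsilon$.

Let $f$ equal 1 at each $a_i$, $1/2$ at each $b_i$ and 0 elsewhere. Then $\int f\,dP\le m\varepsilon/2$ on $M$, while $\int f\,dC=3m\varepsilon/4$. Thus $\delta(M(C))\ge(1-\varepsilon)/4$.

REMARK. This behavior is excluded when the core contains a total variation ball of radius comparable to $r$. Suppose that $C(A)\ge\min\{P_0(A)+a,1\}$ for all nonempty $A$, where $a>0$, and write $\eta=\eta(C)$. If $Q\in M_\eta(C)$, then $(aQ+\eta P_0)/(a+\eta)$ lies in the core, and $d(Q,P_0)\le r+\eta$. Proposition 2.1 then gives $\delta(M(C))\le\eta(r+\eta)/(a+\eta)$.

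**EXAMPLE 5.3 (Coherence is needed).** This example uses the idea behind Alekseev's (1969) lower bound for selection networks. Let $\Omega=\{0,1\}^m\setminus\{0\}$ with $m\ge2$, and let $B_i=\{\omega;\ \omega_i=1\}$. Let $\tau(A)$ be the least number of the $B_i$ whose union contains $A$, with $\tau(\emptyset)=1$. The set function $C=\log\tau/\log m$ is monotone, with $C(\emptyset)=0$ and $C(\Omega)=1$. Since

$$\tau(A\cup B)\le2\max\{\tau(A),\tau(B)\},\qquad\tau(A\cap B)\le\min\{\tau(A),\tau(B)\},$$

we have $\kappa(C)\le\log2/\log m$.

If $Z$ is a uniformly chosen $B_i$, then $C(Z)=0$ and $\tau(\{f_Z\ge l/m\})=m-l+1$. Hence $\eta(C)\ge\log(m!)/(m\log m)$. As $m\to\infty$, this lower bound tends to 1 while $\kappa(C)$ tends to 0.

## 6. Conclusion

The failure of the Huber–Strassen theorem and the failure of Bayes' theorem for capacities are measured by the same number, $\eta(C)$. For coherent capacities, this number lies between $\kappa/2$ and $10\kappa\log(er/\kappa)$, and both orders occur. For symmetric capacities with continuous $F$, it equals $\Delta(F)$. The proof of that equality uses the doubly star-shaped characterization of Kadane and Wasserman (1996), so their characterization does lead to the measure they asked for.

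Several questions remain. We have not determined the best constant in (1). On infinite spaces, the statistic in Theorem 3.1 is the likelihood ratio of a discretized pair, and we do not know whether it can always be taken to be $dQ_1/dQ_0$ itself. Finally, the pair comes from a fixed point theorem, and it would be useful to have an efficient way to compute it.
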